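# Tight lower bounds for location polytopes of paths with quotas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou and Barahona described the facility location polytope of a bidirected path, and of a restricted Y-graph, with linearly many inequalities. They showed that fixing the number of centers calls for no new inequality. We study what happens when the number of centers is prescribed in each of $r$ node sets. On a path, no new inequality is needed if these sets are intervals. For arbitrary sets and every fixed $r\ge1$, the worst-case extension complexity of the facility location polytope of an $n$-node path is $\Theta(n^{r+1})$, so dynamic programming is optimal up to a constant factor. The lower bound also holds for the $p$-median polytope, and for relaxations that only have to find the optimal value with additive error less than one for bounded integer costs. For the $p$-median polytope of combs the worst case is $\Theta(n^{r+2})$.

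*Key words and phrases.* $p$-median problem, uncapacitated facility location problem, extension complexity, cardinality constraints.

## 1. Introduction

In the *uncapacitated facility location problem* (UFLP) on a directed graph $G=(V,A)$, some nodes are opened as *centers*, and every other node is assigned to a center along one of its outgoing arcs. The *$p$-median problem* ($p$MP) asks in addition for exactly $p$ centers. One may also prescribe the number of centers in given regions or of given types, as in the red-blue median problem [11] and the matroid median problem [13]. We call such a requirement a *quota*.

A family $\mathcal R$ of $r$ quotas consists of sets $R_1,\dots,R_r\subseteq V$ and integers $p_1,\dots,p_r$. Write $n=|V|$ and $y(R)=\sum_{v\in R}y(v)$. The system under study is

$$y(V)=p,\tag{1}$$
$$\sum_{v:(u,v)\in A}x(u,v)=1-y(u)\qquad\forall u\in V,\tag{2}$$
$$x(u,v)\le y(v)\qquad\forall (u,v)\in A,\tag{3}$$
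$$0\le y(v)\le1\qquad\forall v\in V,\tag{4}$$
$$x(u,v)\ge0\qquad\forall(u,v)\in A,\tag{5}$$
$$y(R_h)=p_h\qquad h=1,\dots,r.\tag{6}$$

Let $UFLP(G,\mathcal R)$ be the convex hull of the 0-1 solutions of (2)-(6), and $pMP(G,\mathcal R)$ that of (1)-(6). We omit $\mathcal R$ when $r=0$.

A *bidirected* graph is obtained from an undirected one by using each edge in both directions. A *comb* is a path with at most one leaf attached to each node. The *restricted Y-graphs* of [2] are oriented graphs in which a node with an outgoing arc has in-degree at most two, and in-degree two only if all its out-neighbors are sinks. Their cycles must also satisfy a parity condition. Directed paths belong to this class.

**Theorem 1** (Baïou and Barahona [2]). *If $G$ is a bidirected path, then (2)-(5) describe $UFLP(G)$ and (1)-(5) describe $pMP(G)$. The same holds for a restricted Y-graph after adding, for each odd directed cycle $C$, the inequality $\sum_{a\in A(C)}x(a)\le(|A(C)|-1)/2$.*

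The directed cycles of a restricted Y-graph are disjoint, so these descriptions have linear size. Later work characterized the graphs for which (1)-(5) is integral [3], and the oriented graphs for which the odd cycle inequalities suffice [4]. Baïou, Barahona and Correa [5] determined, for a prize-collecting version, when equation (1) creates no fractional extreme point.

Equation (1) is a single quota, and Theorem 1 says that on these graphs it costs nothing. We ask how far this extends to other quotas, even if any inequalities and any extra variables may be used.

A *relaxation* of a polytope $P$ is a polyhedron $Q$ together with an affine map $\pi$ such that $P\subseteq\pi(Q)$. Its *size* is the number of inequalities defining $Q$; equations are not counted. The *extension complexity* $\operatorname{xc}(P)$ is the least size of a relaxation with $\pi(Q)=P$. We call a relaxation *$K$-accurate* if
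$$\inf_{z\in\pi(Q)}c\cdot z>\min_{z\in P}c\cdot z-1$$
for every integer vector $c$ with entries in $[-K,K]$. A relaxation with $\pi(Q)=P$ is $K$-accurate for every $K$.

We prove the following, with constants that depend on $r$.

- On a directed or bidirected path, any number of quotas on intervals preserves integrality (Theorem 12).
- For fixed $r\ge1$, the largest extension complexity of $UFLP(G,\mathcal R)$ over all families of $r$ quotas on such a path is $\Theta(n^{r+1})$. The lower bound uses disjoint sets and also holds for $pMP(G,\mathcal R)$ (Theorem 15).
- For fixed $r\ge0$, the largest extension complexity of $pMP(G,\mathcal R)$ over oriented or bidirected combs is $\Theta(n^{r+2})$ (Theorem 16).

Both lower bounds hold for all $K$-accurate relaxations, for a suitable constant $K=K(r)$. They come from a general result on linear systems $B\xi=\beta$. Encode each coordinate of an integer solution by a unit vector. For a fixed matrix $B$, the convex hull of any finite set of encoded solutions needs a number of inequalities proportional to its number of vertices, provided $B$ has no two disjoint dependent sets of columns. This condition is also necessary (Corollary 11).

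The closest lower bound that we know is that of Jia, Svensson and Yuan [12], who proved that one quota makes the extension complexity of bipartite perfect matching exponential. It transfers to restricted Y-graphs (Corollary 18). It says nothing about paths, where polynomial formulations exist and the question is their degree. Gajarský, Hliněný and Tiwary [9] ruled out formulations of size $f(k)n^{O(1)}$ for stable sets of size $k$ in general graphs. Pelleriti and Pokutta [15] recently proved a near-cubic bound for spanning trees. We know of no published superlinear bound for location polytopes of paths with a fixed number of quotas.

Our proof uses the factorization method [18, 6] and the hyperplane separation bound [16]. Mapping integers to the circle by a random dilation goes back to Erdős's argument on sum-free sets [8]. Our partition into spread sets is modelled on the density-restoring partitions of [10]. The condition on $B$ is the one that defines intersecting codes [7].

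Section 2 collects three standard tools. Section 3 proves the bound for linear systems. Section 4 treats paths and combs.

## 2. Some basic polyhedral facts

The *nonnegative rank* $\operatorname{rk}_+M$ is the least number of nonnegative rank-one matrices whose sum is $M$.

**Lemma 2** ([18, 6]). *Let $(Q,\pi)$ be a relaxation of $P$ of size $s$. Take finitely many points of $P$ and finitely many affine functions that are nonnegative on $\pi(Q)$. The matrix of values of these functions at these points has nonnegative rank at most $s+1$.*

*Proof.* By Farkas' lemma, each function composed with $\pi$ agrees on $Q$ with a nonnegative combination of the $s$ slacks and the constant 1. Evaluate this identity at a preimage of each point. ∎

The next lemma is a form of the hyperplane separation bound [16].

**Lemma 3.** *Let $M$ be a finite matrix with column set $X$ and entries in $[0,\mu]$. Let $(\varphi,\nu)$ be a random pair with finitely many values, where $\varphi$ is a row index and $\nu\in\mathbb R^X$. Suppose that $\mathbb E\max\{0,\nu(S)\}\le C_0$ for every $S\subseteq X$. Then*
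$$\mathbb E\sum_{\xi\in X}\nu(\xi)M(\varphi,\xi)\le\mu\,C_0\operatorname{rk}_+M.$$

*Proof.* Consider a nonzero term $a(\varphi)b(\xi)$ of a nonnegative factorization, scaled so that $\max a=1$. Then $b\le\mu$. With $S_u=\{\xi:b(\xi)>u\}$ we have
$$a(\varphi)\sum_\xi\nu(\xi)b(\xi)=a(\varphi)\int_0^\mu\nu(S_u)\,du\le\int_0^\mu\max\{0,\nu(S_u)\}\,du.$$
Take expectations and add over the terms. ∎

The upper bounds come from writing a dynamic program as a flow problem, as in [14].

**Lemma 4.** *Suppose that the underlying simple graph of $G$ is a comb, possibly a path. For any $r$ quotas, with $r$ fixed,*
$$\operatorname{xc}(UFLP(G,\mathcal R))=O(n^{r+1}),\qquad \operatorname{xc}(pMP(G,\mathcal R))=O(n^{r+2}).$$

*Proof.* List the nodes $v_1,\dots,v_n$ along the path, with each attached leaf right after its neighbor. At most four arcs cross the cut defined by $V_i=\{v_1,\dots,v_i\}$.

Build a network with layers $0,\dots,n$. A state in layer $i$ records the $r$ numbers $y(R_h\cap V_i)$. It also records the 0-1 values $x(u,v),y(u),y(v)$ for each arc $(u,v)$ crossing the cut. A transition into layer $i$ chooses $y(v_i)$ and the values for the arcs incident with $v_i$. The choice must agree with the previous state, and satisfy (2) at $v_i$ and (3) on these arcs. It determines the next state.

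There are $O(n^{r+1})$ transitions. The paths from the state with zero counts in layer 0 to the state with counts $p_1,\dots,p_r$ in layer $n$ correspond to the 0-1 solutions of (2)-(6). The solution is a linear function of the incidence vector of the path. Hence the unit flow polytope projects onto $UFLP(G,\mathcal R)$. For the second bound, treat (1) as one more quota. ∎

## 3. A lower bound for the solutions of a linear system

Throughout this section $B$ is a fixed integer matrix with $m$ columns such that

$$\text{no two disjoint sets of columns of }B\text{ are both linearly dependent.}\tag{7}$$

Let $X$ be a finite nonempty set of integer solutions of $B\xi=\beta$. Call a function $\varphi:X\to\mathbb Z_{\ge0}$ *admissible* if
$$\varphi(\xi)=\sum_{i=1}^m g_i(\xi_i)$$
for some integer-valued functions $g_i$ with $|g_i|\le m^2$. Let $M_\varepsilon(X)$ be the matrix with entries $\varphi(\xi)+\varepsilon$, where $\varphi$ is admissible and $\xi\in X$.

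We will show that $\operatorname{rk}_+M_\varepsilon(X)=\Omega(|X|)$ for a constant $\varepsilon>0$. All constants in this section depend only on $B$. We may assume that the columns of $B$ are dependent, since otherwise $|X|=1$.

The plan is to construct a random admissible function that is positive on a constant fraction of $X$ in expectation, but that is very likely to have many zeros in any fixed large subset of $X$.

Choose a prime $q$ that divides no nonzero minor of $B$. A set of columns is then dependent modulo $q$ exactly when it is dependent over $\mathbb Q$. Let $W$ be the set of nonzero $w\in\mathbb F_q^m$ with $Bw=0$. By (7),

$$\text{the supports of any two vectors of }W\text{ intersect.}\tag{8}$$

Let $\mathbb T=\mathbb R/\mathbb Z$. We write $\|\cdot\|$ for the distance to 0 in $\mathbb T$, and for its maximum over the coordinates in $\mathbb T^m$. Let $\Lambda$ be one plus the sum of the absolute values of the entries of $B$, and put
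$$\delta=\frac1{5q\Lambda},\qquad j=2^{m+2}-1,\qquad\Gamma=\{\eta\in\mathbb T^m:B\eta=0\}.$$

Take an index set $I$ that is a disjoint union of blocks $I_w$, $w\in W$, each of size $(m+2)j$. Let $k=|I|$. An element $U$ of $\Gamma^I$ is a matrix with rows $U_h\in\Gamma$ and columns $U[i]\in\mathbb T^I$. For $w\in W$, let $T^w\in\Gamma^I$ have the row $w/q$ at each index of $I_w$, and zero rows elsewhere.

**Lemma 5.** *There are Borel functions $f_i:\mathbb T^I\to\{-m^2,\dots,m^2\}$ such that $F(U)=\sum_if_i(U[i])$ has the following properties on $\Gamma^I$.*

(a) *$F(U)\ge0$.*

(b) *$F(U)=m$ if $\|U_h\|\le\delta$ for all $h$.*

(c) *$F(U)=0$ if, for some $w\in W$, we have $\|U_h-T^w_h\|\le2\delta$ for all but at most $j$ indices $h$.*

*Proof.* Call two vectors of $\mathbb T^I$ *close* if they differ by at most $2\delta$ in all but at most $j$ coordinates.

Fix $i$. The *symbols* for $i$ are the zero vector and the columns $T^w[i]$ with $w_i\ne0$. Two distinct symbols differ by at least $1/q>4\delta$ on a whole block, and a block has more than $2j$ elements. So a vector is close to at most one symbol. Define $f_i(u)$ as follows.

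- If $u$ is close to 0, then $f_i(u)=1$.
- If $u$ is close to a nonzero symbol $T^w[i]$, then $f_i(u)=|\operatorname{supp}w|-m$ when $i=\min\operatorname{supp}w$, and $f_i(u)=0$ otherwise.
- If $u$ is close to no symbol, then $f_i(u)=m^2$.

Property (b) is immediate. In (c), each $U[i]$ is close to $T^w[i]$. The columns outside $\operatorname{supp}w$ contribute $m-|\operatorname{supp}w|$, and the columns in $\operatorname{supp}w$ contribute the opposite amount.

We now prove (a). If some column is close to no symbol, then $F(U)\ge m^2-(m-1)^2>0$. So suppose that each $U[i]$ is close to a symbol. For $w\in W$, let $J_w\subseteq\operatorname{supp}w$ be the set of indices $i$ whose symbol is nonzero and equal to $T^w[i]$. The sets $J_w$ are pairwise disjoint.

Let $w'$ agree with $w$ on $J_w$ and vanish elsewhere. Since $|I_w|>mj$, there is an index $h\in I_w$ at which all $m$ columns are within $2\delta$ of their symbols. Thus $\|U_h-w'/q\|\le2\delta$. As $BU_h=0$, every entry of $Bw'/q$ is within $2\delta\Lambda<1/q$ of 0 in $\mathbb T$. Hence $Bw'=0$ modulo $q$.

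Now $w'$ and $w-w'$ lie in the kernel and have disjoint supports. By (8), one of them is zero, so $J_w$ is either empty or equal to $\operatorname{supp}w$. Again by (8), at most one $J_w$ is nonempty. If none is, then $F(U)=m$. If one is, then $F(U)=0$ by the computation for (c). ∎

Fix $\xi^0\in X$. Choose $\lambda_h\in\mathbb T$ and $\alpha_h\in\Gamma$, for $h\in I$, independently from the Haar probability measures. Define
$$U(\xi)_h=\lambda_h(\xi-\xi^0)+\alpha_h,\qquad\varphi(\xi)=F(U(\xi)).$$
We have $U(\xi)\in\Gamma^I$, and its $i$th column depends on $\xi$ only through $\xi_i$. By Lemma 5(a), $\varphi$ is admissible. Put
$$H=\{\xi\in X:\|U(\xi)_h\|\le\delta\ \text{ for all }h\},\qquad Z=\{\xi\in X:\varphi(\xi)=0\}.$$
Then $\varphi=m$ on $H$. Each $U(\xi)$ is Haar distributed on $\Gamma^I$, and a neighborhood of 0 in a compact group has positive measure. So there is a constant $\gamma>0$ with

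$$\mathbb E|H|=\gamma|X|.\tag{9}$$

To find zeros of $\varphi$ we use a trigonometric polynomial concentrated near 0. Write $e(s)=e^{2\pi\mathrm is}$. For an integer $L$, let $\Omega=\{-L,\dots,L\}^m$ and
$$\psi(\eta)=\prod_{i=1}^m\cos^{2L}(\pi\eta_i)=\sum_{\omega\in\Omega}\kappa_\omega\,e(\omega\cdot\eta).$$
The coefficients $\kappa_\omega=\prod_i4^{-L}\binom{2L}{L+\omega_i}$ are positive and add up to 1. The constant coefficient $\kappa=\kappa_0$ is at least $(2L+1)^{-m}$. We can therefore fix $L$ so that $\cos^{2L}(\pi\delta)\le\kappa/4$. Then

$$0\le\psi\le1,\qquad\psi(\eta)\le\kappa/4\ \text{ whenever }\|\eta\|>\delta.\tag{10}$$

Put $\rho=(\kappa/4)^k$.

Call a nonempty set $S\subseteq X$ *spread* if, for every $\omega\in\Omega$, the function $\xi\mapsto\omega\cdot\xi$ either is constant on $S$ or takes each value at most $\sqrt{|S|}$ times on $S$. Singletons are spread.

**Lemma 6.** *Every nonempty $S\subseteq X$ has a spread subset with at least $|S|^{2^{-m}}$ elements.*

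*Proof.* If the current set is not spread, replace it by a level set that violates the definition. The new cardinality exceeds the square root of the old one, and the affine dimension drops. This can happen at most $m$ times. ∎

**Lemma 7.** *Let $S$ be spread, let $\zeta,\zeta'\in S$ be distinct, and let $v$ be $\zeta'-\zeta$ divided by the greatest common divisor of its entries. Let $\tau\in\{0,v/q\}$, and let $S'\subseteq S$ satisfy $|S'|\ge\rho|S|$. Choose $\theta\in\mathbb T$ uniformly. With probability at least $1-4/(\kappa^2\rho\sqrt{|S|})$, at least $\kappa|S'|/4$ points $\xi\in S'$ satisfy*
$$\|\theta(\xi-\zeta)-\tau\|\le\delta.$$

*Proof.* Put $s_\omega(\theta)=|S'|^{-1}\sum_{\xi\in S'}e(\theta\,\omega\cdot(\xi-\zeta))$. Then

$$\frac1{|S'|}\sum_{\xi\in S'}\psi(\theta(\xi-\zeta)-\tau)=\sum_{\omega\in\Omega}\kappa_\omega\,e(-\omega\cdot\tau)\,s_\omega(\theta).\tag{11}$$

If $\omega\cdot\xi$ is constant on $S$, then $s_\omega=1$ and $\omega\cdot v=0$, so the corresponding term equals $\kappa_\omega$. These terms include $\omega=0$, so their sum is at least $\kappa$.

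Let $E(\theta)$ be the sum of the other terms. For each of them, orthogonality gives
$$\mathbb E|s_\omega|^2=\frac{|\{(\xi,\xi')\in S'\times S':\omega\cdot\xi=\omega\cdot\xi'\}|}{|S'|^2}\le\frac{\sqrt{|S|}}{|S'|}\le\frac1{\rho\sqrt{|S|}}.$$
Since $\sum\kappa_\omega=1$, the Cauchy–Schwarz inequality gives the same bound for $\mathbb E|E(\theta)|^2$. By Markov's inequality, $|E(\theta)|\le\kappa/2$ with the stated probability.

In that case (11) is at least $\kappa/2$. By (10), the fraction of $S'$ satisfying the required inequality is then at least $\kappa/4$. ∎

Lemma 5(c) tolerates $j$ wrong rows. This lets us raise the failure probability of Lemma 7 to the power $j+1$.

**Lemma 8.** *There is a constant $C_1$ such that, for every spread set $S$ and every $\zeta\in S$,*
$$\Pr\big[\zeta\in H\text{ and }|S\cap Z|<\rho|S|\big]\le C_1|S|^{-2^{m+1}}.$$

*Proof.* Let $C_1=\binom k{j+1}(4/(\kappa^2\rho))^{j+1}$. As $C_1\ge1$, we may assume $|S|\ge2$. Choose $\zeta'\in S\setminus\{\zeta\}$ and define $v$ as in Lemma 7. We have $Bv=0$, and the entries of $v$ are coprime. So its reduction $w$ modulo $q$ belongs to $W$, and each row of $T^w$ is $0$ or $v/q$.

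Number the rows $1,\dots,k$ and reveal $\lambda_1,\dots,\lambda_k$ in order. Start with $S_0=S$. At step $h$, consider the points $\xi\in S_{h-1}$ with

$$\|\lambda_h(\xi-\zeta)-T^w_h\|\le\delta.\tag{12}$$

If there are at least $\kappa|S_{h-1}|/4$ of them, they form $S_h$. Otherwise declare row $h$ *bad* and put $S_h=S_{h-1}$. In all cases $|S_h|\ge\rho|S|$.

The set $S_{h-1}$ is determined by $\lambda_1,\dots,\lambda_{h-1}$. Given these values, Lemma 7 shows that row $h$ is bad with probability at most $4/(\kappa^2\rho\sqrt{|S|})$. A union bound over the sets of $j+1$ rows shows that more than $j$ rows are bad with probability at most
$$C_1|S|^{-(j+1)/2}=C_1|S|^{-2^{m+1}}.$$

Suppose that at most $j$ rows are bad and that $\zeta\in H$. Let $\xi\in S_k$. We have $U(\xi)_h=\lambda_h(\xi-\zeta)+U(\zeta)_h$. By (12), $\|U(\xi)_h-T^w_h\|\le2\delta$ for every row that is not bad. Lemma 5(c) gives $\xi\in Z$. Hence $|S\cap Z|\ge|S_k|\ge\rho|S|$. ∎

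Define $\nu\in\mathbb R^X$ to be $1$ on $H$, $-1/\rho$ on $Z$, and $0$ elsewhere.

**Lemma 9.** *For every $S\subseteq X$ we have $\mathbb E\max\{0,\nu(S)\}\le2C_1$.*

*Proof.* Suppose first that $S$ is spread. If $|S\cap Z|\ge\rho|S|$, then $\nu(S)\le0$. Otherwise $\nu(S)\le|S\cap H|$. Summing the bound of Lemma 8 over $\zeta\in S$ gives

$$\mathbb E\max\{0,\nu(S)\}\le C_1|S|^{1-2^{m+1}}.\tag{13}$$

For general $S$, use Lemma 6 to remove spread subsets until nothing is left. This partition does not depend on the random choices. Let $n_l$ be the number of points left before the $l$th removal, and let $s_l=n_l-n_{l+1}$ be the number removed. Since $s_l\ge n_l^{2^{-m}}$,
$$s_l^{1-2^{m+1}}\le\frac{s_l}{n_l^2}\le\sum_{u=n_{l+1}+1}^{n_l}\frac1{u^2}.$$
The function $\max\{0,\cdot\}$ is subadditive. Adding (13) over the parts gives at most $C_1\sum_{u\ge1}u^{-2}<2C_1$. ∎

We can now prove the main result of this section.

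**Theorem 10.** *Let $B$ be an integer matrix satisfying (7). There are $\varepsilon,c>0$, depending only on $B$, such that*
$$\operatorname{rk}_+M_\varepsilon(X)\ge c|X|$$
*for every $\beta$ and every finite nonempty set $X$ of integer solutions of $B\xi=\beta$.*

*Proof.* Take $\varepsilon=\gamma\rho/2$. We have $\varphi=m$ on $H$ and $\varphi=0$ on $Z$. By (9),
$$\mathbb E\sum_{\xi\in X}\nu(\xi)(\varphi(\xi)+\varepsilon)\ge\mathbb E|H|-\frac\varepsilon\rho|X|=\frac\gamma2|X|.$$
The entries of $M_\varepsilon(X)$ are at most $m^3+1$. Lemmas 3 and 9 give the result with $c=\gamma/(4C_1(m^3+1))$. ∎

For a finite set $X\subseteq\mathbb Z^m$, let $\Delta(X)$ be the convex hull of the vectors $(\mathbf e_{\xi_1},\dots,\mathbf e_{\xi_m})$, $\xi\in X$. Here $\mathbf e_s$ is the unit vector indexed by the integer $s$. Clearly $\operatorname{xc}(\Delta(X))\le|X|$.

**Corollary 11.** *An integer matrix $B$ satisfies (7) if and only if there is $c>0$ such that $\operatorname{xc}(\Delta(X))\ge c|X|-1$ for every $\beta$ and every finite nonempty set $X$ of integer solutions of $B\xi=\beta$.*

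*Proof.* Admissible functions are linear in the encoding and nonnegative on $\Delta(X)$. So under (7) the bound follows from Lemma 2 and Theorem 10.

If (7) fails, there are nonzero integer kernel vectors $v,v'$ with disjoint supports. Let $X=\{sv+s'v':1\le s,s'\le N\}$. Then $|X|=N^2$, while $\Delta(X)$ is affinely isomorphic to a product of two simplices with $N$ vertices each. Its extension complexity is at most $2N$. ∎

For example, the solutions of $\xi_1+\xi_2=\xi_3$ in $\{0,\dots,N\}^3$ give a polytope of extension complexity $\Theta(N^2)$. Optimizing over it is a problem of $(\min,+)$-convolution type, and for such problems subquadratic algorithms were recently found [1].

## 4. Paths and combs with quotas

We begin with quotas to which Theorem 1 does extend. The proof uses the classical passage to partial sums for constraints with consecutive ones [17].

**Theorem 12.** *Let $G$ be a directed or bidirected path, and let each $R_h$ be a set of consecutive nodes. Then, for any number of quotas, (2)-(6) describe $UFLP(G,\mathcal R)$ and (1)-(6) describe $pMP(G,\mathcal R)$.*

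*Proof.* Equation (1) is itself a quota on an interval. The directed case is a face of the bidirected case. So we only consider (2)-(6) on a bidirected path $v_1,\dots,v_n$.

Put $s_0=0$, $s_i=y(v_1)+\dots+y(v_i)$ and $t_i=s_i+x(v_i,v_{i+1})$, where a missing arc has value 0. Using (2),
$$y(v_i)=s_i-s_{i-1},\qquad x(v_i,v_{i+1})=t_i-s_i,\qquad x(v_i,v_{i-1})=1-t_i+s_{i-1}.$$
Constraints (2)-(5) become $t_1-s_0=1$, $t_n=s_n$, and
$$0\le s_i-s_{i-1}\le1,\qquad s_i\le t_i\le s_{i-1}+1\qquad(1\le i\le n),$$
$$t_i\le s_{i+1}\quad(i<n),\qquad\qquad t_i\ge s_{i-2}+1\quad(i>1).$$
A quota on an interval fixes a difference $s_b-s_a$.

Every constraint now bounds the difference of two variables by an integer. The matrix is therefore totally unimodular and the extreme points are integral. Integral $(s,t)$ give integral $(x,y)$. ∎

We now construct quotas that encode a linear system. Fix $t\ge1$ and put $m=2t+1$. Let $B$ be the $t\times m$ matrix with entries $B_{hi}=i^{h-1}$. Any $t$ of its columns form a nonsingular Vandermonde matrix. Every dependent set thus has at least $t+1$ columns, and (7) holds.

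Given $N\ge1$, the vector $B\xi$ takes at most $(\Lambda(N+1))^t$ values on $\{0,\dots,N\}^m$. Choose a most frequent value $\beta$, and let $X=\{\xi\in\{0,\dots,N\}^m:B\xi=\beta\}$. Then

$$|X|\ge\Lambda^{-t}(N+1)^{t+1}.\tag{14}$$

Let $d=\sum_{h=1}^tm^{h-1}$. The graph is built as follows.

- Take a directed path made of $m$ *segments*, each followed by at least one node called a *separator*. Let $n_0$ be the number of separators.
- Each segment consists of $N$ *cells*, and each cell has $2d$ consecutive nodes. These nodes are *odd* or *even* according to their position in the cell.
- In the *path case* nothing is added. In the *comb case* each cell receives a leaf, with an arc from the leaf to the last node of the cell.

Call the arcs defined so far *forward*. The graph $G$ is either this graph or its bidirected version, whose additional arcs are called *backward*. A forward arc is *inner* if it joins two nodes of the same cell or leaves an attached leaf.

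For $h=1,\dots,t$, let $R_h$ contain $i^{h-1}$ even nodes of each cell of segment $i$. By the choice of $d$, these sets can be taken pairwise disjoint. The constraints are as follows.

- In the path case, $\mathcal R$ consists of $y(R_h)=\beta_h$ for $1\le h\le t$, and $p=mNd+n_0$. The polytope $P$ is either $UFLP(G,\mathcal R)$ or $pMP(G,\mathcal R)$.
- In the comb case, $\mathcal R$ consists of $y(R_h)=\beta_h$ for $2\le h\le t$, and $p=mNd+n_0+mN-\beta_1$. The polytope $P$ is $pMP(G,\mathcal R)$.

For $z=(x,y)$ define
$$D(z)=\sum_{v\text{ separator}}(1-y(v))+\sum_{a\text{ backward}}x(a)+\sum_{(u,v)\text{ inner}}(y(v)-x(u,v)).$$
By (3)-(5), each term is nonnegative on $P$. Let $\sigma_{i,s}$ be the value of $y$ at the last node of cell $s$ in segment $i$. An *ascent* is a pair $(i,s)$ with $1\le s<N$, $\sigma_{i,s}=0$ and $\sigma_{i,s+1}=1$.

**Lemma 13.** *A 0-1 point $z\in P$ has at most $D(z)$ ascents. The 0-1 points of $P$ with $D=0$ are in bijection with $X$. The point $z(\xi)$ corresponding to $\xi\in X$ has $\sigma_{i,s}=1$ exactly when $s\le\xi_i$.*

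*Proof.* Consider a cell whose nodes use no backward arc and whose inner arcs contribute zero to $D$. For consecutive nodes $u,v$ of the cell we have $y(v)=x(u,v)=1-y(u)$. So its centers are either all its even nodes or all its odd nodes.

Suppose also that the last node of the preceding cell is not a center and uses no backward arc. That node is assigned to the first node of our cell, so the centers of our cell are its odd nodes.

Hence an ascent $(i,s)$ forces a positive term of $D$. This term belongs to an inner arc of cell $s+1$, or to a backward arc leaving a node of cell $s+1$ or the last node of cell $s$. Two ascents in one segment differ by at least two in $s$, so distinct ascents give distinct terms. This proves the first statement.

Now consider the 0-1 solutions of (2)-(5) with $D=0$. They have no ascent. So in segment $i$ the first $\xi_i$ cells have their even nodes as centers and the others have their odd nodes, for some $\xi_i\in\{0,\dots,N\}$. Separators are centers. An attached leaf is a center exactly when its neighbor is not. Every other node that is not a center uses its forward arc, and so does a leaf that is not a center. Conversely, for each $\xi\in\{0,\dots,N\}^m$ these rules define a solution of (2)-(5) with $D=0$.

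This solution has $y(R_h)=(B\xi)_h$. Its number of centers is $mNd+n_0$ in the path case, and $mNd+n_0+mN-(B\xi)_1$ in the comb case. In both cases it lies in $P$ if and only if $B\xi=\beta$. ∎

**Lemma 14.** *There is a constant $K$, depending only on $t$, such that every $K$-accurate relaxation of $P$ has size $\Omega(N^{t+1})$.*

*Proof.* Let $\varphi=\sum_ig_i(\xi_i)$ be admissible for $X$. With $\sigma_{i,0}=1$ and $\sigma_{i,N+1}=0$, put
$$\Phi(z)=\sum_{i=1}^m\sum_{s=0}^Ng_i(s)(\sigma_{i,s}-\sigma_{i,s+1}),\qquad\Psi=\Phi+m^2(m+2)D.$$
By Lemma 13, $\Psi(z(\xi))=\varphi(\xi)\ge0$ for $\xi\in X$.

Any other 0-1 point $z\in P$ has $D(z)\ge1$. The sequence $\sigma_{i,0},\dots,\sigma_{i,N+1}$ changes value $2a_i+1$ times, where $a_i$ is the number of ascents in segment $i$. Therefore
$$|\Phi(z)|\le m^2(2D(z)+m)\le m^2(m+2)D(z).$$
It follows that $\Psi\ge0$ on $P$.

The coefficients of the variables in $\Psi$ are integers of absolute value at most $2m^2(m+3)$. Let $\varepsilon$ and $c$ be given by Theorem 10, and put $K=2m^2(m+3)\lceil1/\varepsilon\rceil$.

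Let $(Q,\pi)$ be $K$-accurate. Applying the definition to the linear part of $\lceil1/\varepsilon\rceil\Psi$ shows that $\Psi+\varepsilon\ge0$ on $\pi(Q)$. The values of these functions at the points $z(\xi)$ form the matrix $M_\varepsilon(X)$. By Lemma 2 and Theorem 10, the relaxation has size at least $c|X|-1$. Now use (14). ∎

**Theorem 15.** *Fix $r\ge1$, and let $G$ be the directed or the bidirected path with $n$ nodes.*

(a) *For every family $\mathcal R$ of $r$ quotas, $\operatorname{xc}(UFLP(G,\mathcal R))=O(n^{r+1})$.*

(b) *There is $K=K(r)$ with the following property. For all large $n$ there are $r$ quotas on pairwise disjoint sets, and a value of $p$, such that every $K$-accurate relaxation of $UFLP(G,\mathcal R)$ or of $pMP(G,\mathcal R)$ has size $\Omega(n^{r+1})$.*

*In particular, the worst-case extension complexity of $UFLP(G,\mathcal R)$ is $\Theta(n^{r+1})$.*

*Proof.* Part (a) is in Lemma 4. For (b), use the path case with $t=r$ and $N=\lfloor(n-m)/(2md)\rfloor$, making all remaining nodes separators. Apply Lemma 14. ∎

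On a comb, equation (1) costs as much as any other quota.

**Theorem 16.** *Fix $r\ge0$. Over all $n$-node oriented combs, all $p$ and all families of $r$ quotas, the largest value of $\operatorname{xc}(pMP(G,\mathcal R))$ is $\Theta(n^{r+2})$. The same holds for bidirected combs. In both cases the lower bound holds with pairwise disjoint quota sets, and for all $K$-accurate relaxations with a suitable $K=K(r)$.*

*Proof.* The upper bound is in Lemma 4. For the lower bound, use the comb case with $t=r+1$ and $N=\lfloor(n-m)/(m(2d+1))\rfloor$, making all remaining nodes separators. Apply Lemma 14. ∎

We close with two corollaries.

**Corollary 17.** *Fix $s\ge2$. Suppose that the nodes are partitioned into $s$ colors and that the number of centers of each color is prescribed. The worst-case extension complexity of the resulting polytope is $\Omega(n^s)$ on bidirected paths and $\Theta(n^{s+1})$ on bidirected combs.*

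*Proof.* Apply Theorems 15 and 16 with $r=s-1$. The nodes outside the disjoint quota sets form the last color. ∎

For restricted Y-graphs in general, one quota already rules out polynomial size. This follows directly from a theorem of Jia, Svensson and Yuan [12, Theorem 1.1]. Let $\mathcal B_\ell$ be the bipartite multigraph with $\ell$ nodes on each side, and with one red and one blue edge between any two nodes on opposite sides. Their theorem states that, for some $b=b(\ell)$, the convex hull of the perfect matchings of $\mathcal B_\ell$ with exactly $b$ red edges has extension complexity $2^{\Omega(\ell)}$.

**Corollary 18.** *For infinitely many $n$ there are a restricted Y-graph $G$ with $n$ nodes, a single quota and a value of $p$ such that $\operatorname{xc}(pMP(G,\mathcal R))\ge2^{\Omega(\sqrt n)}$.*

*Proof.* Replace each edge $e=uv$ of $\mathcal B_\ell$ by new nodes $t_e,w_e$ and arcs $(u,t_e)$, $(v,t_e)$, $(t_e,w_e)$. The only nodes of in-degree at least two are the $t_e$. Each has in-degree two and points to a sink. Every cycle alternates between original nodes and nodes $t_e$, and has an even number of the latter. It is therefore even in the sense of [2]. So $G$ is a restricted Y-graph, with $n=4\ell^2+2\ell$.

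Put $p=2\ell^2+\ell$, and prescribe $b$ centers among the nodes $t_e$ with $e$ red. Consider the face on which $y(u)=0$ for all original nodes $u$, and $x(u,t_e)=y(t_e)$ for all arcs $(u,t_e)$. Its projection on the variables $y(t_e)$ is the polytope of [12]. Extension complexity does not increase under faces and projections. ∎

One gap remains. When equation (1) is kept together with $r\ge1$ quotas on a path, Theorem 15 and Lemma 4 place the worst-case extension complexity between $\Omega(n^{r+1})$ and $O(n^{r+2})$. For $r=0$, Theorem 1 shows that the smaller exponent is the right one. We do not know whether this is so for every $r$.
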